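# Measurement Lower Bounds for Pre-Scanning in Tree Search-Based Sparse Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tree search decoders for compressed electrocardiogram (ECG) data first list the $L$ columns of an $M\times N$ sensing matrix that correlate best with the measurements. We ask how large $M$ must be, however the matrix is designed, for this list to meet the support of every nonzero $K$-sparse signal. We prove three lower bounds. First, if $\delta_K\le\delta$ for any fixed $\delta<1$ and $L\le c(\delta)K$, then $M$ is at least of order $\min\{N,(K^2/L)\ln(N/L)/\ln(K/L)\}$. This is optimal up to the factor $\ln(K/L)$. Second, for $L=1$ and large $K$, the same bound holds for every matrix with unit-norm columns, with no isometry or coherence assumption. Hence no such matrix removes the quadratic measurement cost of orthogonal matching pursuit run without extra iterations. Third, for arbitrary matrices with $K\ge2$ and $N\ge(KL)^C$, order $K\ln N$ measurements are necessary, which is optimal for $L\ge K$.

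**Keywords:** compressed sensing; tree search; pre-scanning; orthogonal matching pursuit; lower bounds

## 1. Introduction

A compressed sensing-based ECG sensor represents a window of $N$ samples by a $K$-sparse vector $\mathbf s$ and transmits $\mathbf y=\mathbf A\mathbf s\in\mathbb R^M$. The compression ratio is determined by $M$. Recovery guarantees are usually stated through the restricted isometry property (RIP).

**Definition 1.** The restricted isometry constant $\delta_K$ of $\mathbf A$ is the least $\delta$ such that
$$(1-\delta)\|\mathbf s\|_2^2\le\|\mathbf A\mathbf s\|_2^2\le(1+\delta)\|\mathbf s\|_2^2$$
for all $\mathbf s$ with at most $K$ nonzero entries.

The tree pruning-based matching pursuit (TPMP) of Lee, Kim and Choi [1] begins with *pre-scanning*. This stage selects a list $\Theta$ of the $L$ columns most correlated with $\mathbf y$, and the search tree is grown from $\Theta$. The search can find the support only if $\Theta$ contains a support index, which is the first recovery condition in [1]. The same step opens the earlier pruning algorithm [2] and multipath matching pursuit (MMP) [3]. With $L=1$, it opens orthogonal matching pursuit (OMP) [4].

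A shorter list gives a smaller tree, and for this reason the list is reduced to $L=K$ in [1]. Since the designer of the sensor chooses the matrix, it is natural to ask whether a better matrix would allow a much shorter list, or fewer measurements.

Earlier work mostly concerns sufficient conditions. The list meets the support if $\delta_{K+L}<\sqrt L/(\sqrt K+\sqrt L)$ [2,3], and sharp constants are now known for OMP [5] and MMP [6]. Sharpness there means that *some* matrix fails at the threshold, so it does not limit what a well-designed matrix can do. The negative results for OMP of Donoho [7] and Rauhut [8] concern particular random ensembles.

For $L=1$, uniform success implies uniform success of basis pursuit [4], which requires order $K\ln(N/K)$ measurements [9,10]. To our knowledge, this was the best bound valid for all unit-norm matrices. Quadratic bounds are known for incoherent matrices [11] and for $\ell_\infty/\ell_1$ recovery [12]. They do not apply directly, because pre-scanning can succeed with nearly parallel columns.

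This work gives the following lower bounds, up to constant factors, for pre-scanning to succeed on all $K$-sparse signals.

- If $\delta_K\le\delta<1$ and $L\le c(\delta)K$, then $\min\{N,(K^2/L)\ln(N/L)/\ln(K/L)\}$ measurements are needed (Theorem 1).
- If the columns have unit norm, $L=1$ and $K$ is large, then $\min\{N,K^2\ln N/\ln K\}$ measurements are needed (Theorem 2).
- For any matrix with $K\ge 2$ and $N\ge(KL)^C$, $K\ln N$ measurements are needed (Theorem 3).

The proofs adapt three known ideas: Alon's polynomial method for perturbed identity matrices [11], the minimax argument for stable lotteries in committee selection [13], and the volume argument for neighborly polytopes [9]. The main new step is to construct, from the success of pre-scanning, vectors that correlate strongly with a few prescribed directions and only at level $O(L/K)$ with almost all others.

Section 2 defines the problem and recalls the upper bound. Section 3 proves the lower bounds, Section 4 discusses their tightness, and Section 5 concludes.

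## 2. Pre-Scanning-Based Reconstruction

### 2.1. Measurement Model

Let $\mathbf A\in\mathbb R^{M\times N}$ have columns $a_j$, $j\in\Omega=\{1,\dots,N\}$. In [1], $\mathbf A$ is a Bernoulli matrix multiplied by the discrete cosine basis. Here it may be any real matrix. The measurements are noiseless, and we assume $N\ge K+L$ throughout.

For $T\subset\Omega$, let $\mathbf A_T$ be the corresponding submatrix, and let $\mathbf P_T^\perp$ be the projection onto the orthogonal complement of its column span. We call $\langle a_j,\mathbf y\rangle$ the correlation of index $j$ with $\mathbf y$.

### 2.2. The Hitting Property

**Definition 2.** The matrix $\mathbf A$ is *$(K,L)$-hitting* if, for every nonzero $\mathbf s$ with at most $K$ nonzero entries, the $L$ indices with the largest values of $|\langle a_j,\mathbf A\mathbf s\rangle|$ include a support index, however ties are broken.

Lengthening the list preserves this property. The following upper bound combines known results.

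**Proposition 1.** *For $L\le K$, there are $(K,L)$-hitting matrices with unit-norm columns, $\delta_K\le1/3$, and*
$$M=O\big(\min\{N,\ (K^2/L)\ln(eN/K)\}\big).$$

**Proof of Proposition 1.** The condition of [2,3] quoted above holds when $\delta_{2K}\le\frac13\sqrt{L/K}$. A random matrix with entries $\pm1/\sqrt M$ meets this requirement with positive probability for some $M=O((K^2/L)\ln(eN/K))$ [14, Theorem 9.2]. The identity matrix gives $M=N$. $\square$

Hitting does not imply incoherence. For example, take the Gram matrix $(1-\rho)\mathbf I+\rho\mathbf 1\mathbf 1'$ with any $0<\rho<1$. Projecting one column onto $k$ others gives coefficients of $\ell_1$-norm $k\rho/(1-\rho+k\rho)<1$, so the matrix is $(K,1)$-hitting.

## 3. Measurement Bounds for Pre-Scanning

Three lemmas are shared by the proofs. The first contains all that we use about hitting matrices.

**Lemma 1.** *Let $\mathbf A$ be $(K,L)$-hitting and let $|T|\le K$.*

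*(a) The columns of $\mathbf A_T$ are linearly independent.*

*(b) If $\mathbf y\in\operatorname{span}(\mathbf A_T)$ and $|\langle a_i,\mathbf y\rangle|\le1$ for all $i\in T$, then fewer than $L$ indices $j$ satisfy $|\langle a_j,\mathbf y\rangle|>1$.*

**Proof of Lemma 1.** If $\mathbf A\mathbf s=\mathbf 0$ for a nonzero $\mathbf s$ supported in $T$, all correlations tie and the list can be chosen outside $T$. This proves (a). If (b) failed, the whole list for $\mathbf y$ would have correlations of magnitude greater than one and would miss $T$. $\square$

The next two lemmas extend the method of [11] from single indices to sets of indices, and allow exceptional entries.

**Lemma 2.** *Let $b_1,\dots,b_N\in\mathbb R^M$, and let $\mathcal I$ be a family of $n$-element subsets of $\Omega$, where $n\ge1$. Put $f_I(\mathbf z)=\prod_{j\in I}\langle b_j,\mathbf z\rangle$. Suppose that each $I\in\mathcal I$ has a vector $\mathbf z_I$ with $f_I(\mathbf z_I)\ne0$ and a set $X_I\subset\Omega$ with $|X_I|\le\nu$. Suppose also that, for some $R\ge1$ and $0<\eta<1$,*
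$$|f_I(\mathbf z_{I'})|\le R^n\eta^{|I\setminus X_{I'}|}\,|f_I(\mathbf z_I)|\qquad(I,I'\in\mathcal I).\tag{1}$$
*Then, for every integer $q\ge1$,*
$$|\mathcal I|\le\Big[eR^2\Big(1+\frac M{qn}\Big)\Big]^{qn}\frac{(\nu+N\eta^{2q})^n}{n!}.\tag{2}$$

**Lemma 3.** *In Lemma 2, suppose further that $\nu\le Rn$ and $|\mathcal I|\ge(N/(Rn))^n$. Put $c_R=1/(16e^2R^4)$. If $\eta\le c_R$ and $N\ge n/c_R^2$, then*
$$M\ge c_R\min\Big\{N,\ \frac n{\eta^2}\,\frac{\ln(N/n)}{\ln(1/\eta)}\Big\}.$$

**Proof of Lemmas 2 and 3.** See Appendix A. $\square$

### 3.1. Short Lists for Matrices with the RIP

We first allow any restricted isometry constant bounded away from one. Given a set $J$, we try to build a sparse signal outside $J$ whose pre-scanning list is filled by $J$. The hitting property forces this construction to stall, and at that point it yields the following vector.

**Lemma 4.** *Let $\mathbf A$ be $(K,L)$-hitting with $\delta_K\le1-\sigma$, where $0<\sigma\le1$. Suppose that*
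$$\eta:=\frac{200L}{\sigma^2K}<1.$$
*For every $J\subset\Omega$ with $|J|=2L$, there are $\mathbf z\in\mathbb R^M$ and $X\supset J$ with $|X|\le3L$ such that*
$$\max_{i\notin X}|\langle a_i,\mathbf z\rangle|\le\eta,\qquad\sum_{i\in X}\langle a_i,\mathbf z\rangle^2\le8L,\qquad\sum_{j\in J}|\langle a_j,\mathbf z\rangle|\ge\frac{\sigma L}4.\tag{3}$$

**Proof of Lemma 4.** See Appendix B. $\square$

**Theorem 1** (List length versus measurements). *For every $0\le\delta<1$, there is $c=c(\delta)>0$ with the following property. If $\mathbf A$ is $(K,L)$-hitting, $\delta_K\le\delta$ and $L\le cK$, then*
$$M\ge c\min\Big\{N,\ \frac{K^2}L\,\frac{\ln(N/L)}{\ln(K/L)}\Big\}.\tag{4}$$

**Proof of Theorem 1.** Put $\sigma=1-\delta$ and apply Lemma 4 to a set $J$. Let $S$ consist of the indices $j\in J$ with $|\langle a_j,\mathbf z\rangle|\ge\sigma/16$. The other indices contribute at most $\sigma L/8$ to the last sum in (3). By the Cauchy–Schwarz inequality, $\sigma L/8\le\sqrt{8L|S|}$, and hence
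$$|S|\ge n:=\lceil\sigma^2L/512\rceil.$$

Let $\mathcal I$ contain every $n$-element subset of every set $S$ obtained in this way. For each $I\in\mathcal I$, keep one corresponding pair $(\mathbf z_I,X_I)$. Every $2L$-element set contains a member of $\mathcal I$, so double counting gives
$$|\mathcal I|\ge\binom Nn\Big/\binom{2L}n\ge\Big(\frac N{2L}\Big)^n.$$

Take $b_j=a_j$. Then $|f_I(\mathbf z_I)|\ge(\sigma/16)^n$. The first two bounds in (3), together with $|x|\le e^{x^2/2}$, give
$$|f_I(\mathbf z_{I'})|\le e^{4L}\eta^{|I\setminus X_{I'}|}.$$
Since $L\le512n/\sigma^2$, inequality (1) holds with $R=(16/\sigma)e^{2048/\sigma^2}$. This value also satisfies $3L\le Rn$.

If $c(\delta)$ is small enough, then $\eta\le c_R$ and $N\ge K\ge n/c_R^2$. Lemma 3 now gives (4), because $\sigma^2L/512\le n\le L$ and $\ln(1/\eta)\le\ln(K/L)$. $\square$

**Corollary 1.** *Fix $\delta<1$. Consider a sequence of $(K,L)$-hitting matrices with $\delta_K\le\delta$, $N/K\to\infty$ and $M=O(K\ln(N/K))$. Then $L/K$ is bounded away from zero.*

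**Proof of Corollary 1.** If $K/L\to\infty$ along a subsequence, both terms in (4) grow faster than $K\ln(N/K)$. $\square$

In this regime, the list length $L=K$ chosen in [1] therefore has the smallest order compatible with the usual number of measurements.

### 3.2. A Single Index for Unit-Norm Matrices

For $L=1$, the RIP assumption can be removed. Columns may now form tight clusters at many scales, so we test against differences of neighboring columns.

**Lemma 5.** *Let $\mathbf A$ be $(K,1)$-hitting with unit-norm columns. Let $K\ge3$ and $t=\lfloor(K-1)/2\rfloor$. There are a set $V\subset\Omega$ with $|V|\ge N/3$ and vectors $b_j,\mathbf z_j\in\mathbb R^M$, $j\in V$, such that*
$$\langle b_j,\mathbf z_j\rangle\ge\frac12,\qquad|\langle b_i,\mathbf z_j\rangle|\le\frac1t\quad(i\ne j).\tag{5}$$

**Proof of Lemma 5.** See Appendix C. $\square$

**Theorem 2** (Quadratic bound without the RIP). *There are absolute constants $c>0$ and $K_0$ such that every $(K,1)$-hitting matrix with unit-norm columns and $K\ge K_0$ satisfies*
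$$M\ge c\min\Big\{N,\ \frac{K^2\ln N}{\ln K}\Big\}.\tag{6}$$

**Proof of Theorem 2.** Use the index set $V$ of Lemma 5, the family of all its singletons, and $X_{\{j\}}=\{j\}$. By (5), inequality (1) holds with $n=\nu=R=1$ and $\eta=2/t$. The remaining hypotheses of Lemma 3 hold for large $K$, since $|V|\ge N/3\ge K/3$. That lemma gives (6). $\square$

Suppose that, for every $k\le K$ and however ties are broken, OMP recovers each signal with $k$ nonzero entries in $k$ iterations. Then its first choice is always correct. Thus (6) holds for every unit-norm matrix with this guarantee, once $K\ge K_0$.

### 3.3. Long Lists for Arbitrary Matrices

We now drop all assumptions on norms and conditioning. The exceptional correlations allowed by Lemma 1(b) can then be arbitrarily large. The next lemma shows that, when $M$ is small, their sum is nevertheless controlled on a typical set. Define
$$D=\{\mathbf z\in\mathbb R^M:\ |\langle a_j,\mathbf z\rangle|>1\text{ for fewer than }L\text{ indices }j\}.$$

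**Lemma 6.** *There are absolute constants $B$ and $C_1$ with the following property. Suppose that $K\ge2$, $N\ge(KL)^{C_1}$, $M\le K\ln N$, all columns are nonzero, and $D$ is compact. Then at least half of the sets $J$ of size $\lfloor K/2\rfloor$ satisfy*
$$\sum_{j\in J}|\langle a_j,\mathbf z\rangle|\le BK\qquad\text{for all }\mathbf z\in D.\tag{7}$$

**Proof of Lemma 6.** See Appendix D. $\square$

**Theorem 3** (Bound for all matrices). *There are absolute constants $c,C>0$ such that every $(K,L)$-hitting matrix with $K\ge2$ and $N\ge(KL)^C$ satisfies*
$$M\ge cK\ln N.$$

**Proof of Theorem 3.** We may assume that $M\le\frac12K\ln N$. Suppose that a nonzero vector in the column span has fewer than $L$ nonzero correlations. Deleting the corresponding columns lowers the rank. We repeat this as long as possible, which deletes at most $ML\le N/2$ columns when $C$ is large. The conclusions of Lemma 1 remain valid.

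From now on, let $N$ be the number of remaining columns and identify their span with $\mathbb R^M$. The $L$-th largest absolute correlation is continuous and positive on the unit sphere, so $D$ is compact. For large $C$, Lemma 6 applies.

The set $D$ is symmetric and contains a neighborhood of zero. Therefore $\|\mathbf x\|_*=\max_{\mathbf z\in D}\langle\mathbf x,\mathbf z\rangle$ is a norm. Put $k=\lfloor K/2\rfloor$ and $\mathbf x_J=\sum_{j\in J}a_j$. Every $k$-element set satisfying (7) has $\|\mathbf x_J\|_*\le BK$.

For two $k$-element sets $J$ and $J'$, Lemma 1(a) provides $\mathbf z\in\operatorname{span}(\mathbf A_{J\triangle J'})$ with correlation $1$ on $J\setminus J'$ and $-1$ on $J'\setminus J$. By Lemma 1(b), $\mathbf z\in D$. Consequently,
$$\|\mathbf x_J-\mathbf x_{J'}\|_*\ge|J\triangle J'|.$$

A random $k$-element set shares more than $k/2$ elements with a fixed one with probability at most $2^k(k/N)^{k/2}$. Greedy selection thus gives at least $\frac12(N/(4k))^{k/2}$ sets that satisfy (7) and have pairwise symmetric differences of size at least $k$.

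The open balls of radius $k/2$ around the corresponding points are disjoint and lie in a ball of radius $BK+k/2$. Comparing volumes and using $K\le3k$, we obtain
$$\tfrac12\big(N/(4k)\big)^{k/2}\le(1+6B)^M.$$
Taking logarithms proves the claim for large $C$. $\square$

## 4. Discussion

Table 1 compares the bounds.

**Table 1.** Orders of the least $M$ that permits the $(K,L)$-hitting property. Each entry is capped at $N$.

| Matrices | Range | Lower bound | Upper bound |
|---|---|---|---|
| $\delta_K\le\delta$, with $\delta\in[1/3,1)$ fixed | $L\le c(\delta)K$ | $\dfrac{K^2\ln(N/L)}{L\ln(K/L)}$ | $\dfrac{K^2}L\ln\dfrac{eN}K$ |
| Unit-norm columns | $L=1$, $K\ge K_0$ | $\dfrac{K^2\ln N}{\ln K}$ | $K^2\ln\dfrac{eN}K$ |
| Unit-norm columns | $L=1$, $K\ge K_0$, $K^2\le N\le K^\alpha$, $\alpha$ fixed | $K^2$ | $K^2$ |
| Arbitrary | $L\ge K\ge2$, $N\ge(KL)^C$ | $K\ln N$ | $K\ln N$ |

The upper bound in the third row uses DeVore's construction [15]. For a prime $p$ and an integer $r<p$, it gives a $p^2\times p^{r+1}$ matrix with unit-norm columns and coherence at most $r/p$. Take $r=\lceil\alpha\rceil$ and $2rK\le p\le4rK$. The coherence is then below $1/(2K-1)$, which implies $(K,1)$-hitting [4]. The other upper bounds follow from Proposition 1.

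The last row includes the list length of TPMP. A Vandermonde matrix with $2K$ rows already determines every $K$-sparse signal. In the stated range, finding even one support index by correlation costs an additional factor of order $\ln N$, although there is no noise.

Three questions remain unresolved here:

- whether the factor $\ln(K/L)$ in (4) can be removed in some range of $L$ (the third row shows that it cannot be removed for $L=1$ and polynomial $N$);
- whether Theorem 1 holds without the RIP for $L>1$;
- whether the bound $K\ln(N/K)$ holds for arbitrary matrices when $L=K$ and $N$ is below the range of Theorem 3.

All our bounds concern success on every signal. They do not restrict performance on a particular distribution of ECG windows. Nor do they restrict decoders that can recover from a list with no correct index, such as OMP with extra iterations [16].

## 5. Conclusions

We studied the first stage of tree search as a constraint on the design of the sensing matrix. For matrices with $\delta_K$ bounded away from one, a list of length $L\le cK$ costs $K^2/L$ measurements up to logarithmic factors, unless $M$ is already of order $N$. For a single selected index, unit column norms suffice for this conclusion. For the list length $L=K\ge2$ used by TPMP and $N\ge K^{2C}$, random matrices attain the optimal order among all matrices.

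## Appendix A. Proof of Lemmas 2 and 3

We may assume that $\mathcal I$ is nonempty. Define a square matrix by
$$F_{I,I'}=\big(f_I(\mathbf z_{I'})/f_I(\mathbf z_I)\big)^q.$$
Each row evaluates a homogeneous polynomial of degree $qn$ in $M$ variables at the same list of points. Thus
$$\operatorname{rank}\mathbf F\le\binom{M+qn-1}{qn}\le\Big[e\Big(1+\frac M{qn}\Big)\Big]^{qn}.$$

By (1), the squared norm of column $I'$ is at most
$$R^{2qn}\sum_{|I|=n}\eta^{2q|I\setminus X_{I'}|}\le R^{2qn}\frac{(\nu+N\eta^{2q})^n}{n!}.$$
Every real square matrix satisfies $(\operatorname{tr}\mathbf F)^2\le\operatorname{rank}(\mathbf F)\|\mathbf F\|_F^2$, since the magnitude of its trace is at most the sum of its singular values. Here $\operatorname{tr}\mathbf F=|\mathcal I|$, and (2) follows.

For Lemma 3, first suppose that $N/n\ge\eta^{-2}$, and take
$$q=\Big\lfloor\frac{\ln(N/n)}{2\ln(1/\eta)}\Big\rfloor\ge\max\Big\{1,\frac{\ln(N/n)}{4\ln(1/\eta)}\Big\}.$$
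Then $N\eta^{2q}\ge n$, so $\nu+N\eta^{2q}\le2RN\eta^{2q}$. Taking $n$-th roots in (2) and using $n!\ge(n/e)^n$ gives
$$1\le2eR^2\Big[eR^2\eta^2\Big(1+\frac M{qn}\Big)\Big]^q.$$
Hence $1+M/(qn)\ge1/(2e^2R^4\eta^2)$. The right side is at least two, so
$$M\ge\frac{qn}{4e^2R^4\eta^2}.\tag{A1}$$
This proves the claim in the first case.

If $N/n<\eta^{-2}$, replace $\eta$ by the larger number $\sqrt{n/N}\le c_R$. Inequality (1) remains true, and (A1) with $q=1$ gives $M\ge c_RN$. $\square$

## Appendix B. Proof of Lemma 4

We maintain a set $T\subset\Omega\setminus J$ and a vector $\mathbf y\in\operatorname{span}(\mathbf A_T)$ whose correlations on $T$ lie in $[-1,1]$. Starting with $T=\emptyset$ and $\mathbf y=\mathbf 0$, repeat the following steps.

1. Add to $T$ every $i\notin T\cup J$ with $\frac12<|\langle a_i,\mathbf y\rangle|\le1$. Call an index $i\notin T\cup J$ *free* if $|\langle a_i,\mathbf y\rangle|\le\frac12$.
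2. Set $p_j=\cos\langle a_j,\mathbf y\rangle$ for $j\in J$, and set $\mathbf z=\mathbf P_T^\perp\mathbf A_J\mathbf p$. Stop if $|\langle a_i,\mathbf z\rangle|\le\eta$ for every free $i$.
3. Otherwise, choose a free $i$ with $|\langle a_i,\mathbf z\rangle|>\eta$. Put $\mathbf g=\mathbf P_T^\perp a_i$ and $\varepsilon=\operatorname{sign}\langle a_i,\mathbf z\rangle$. Make the *move*
$$\mathbf y\leftarrow\mathbf y+\frac{\varepsilon\,\mathbf g}{2\|\mathbf g\|_2^2},\qquad T\leftarrow T\cup\{i\}.$$

A move preserves the correlations on the old set $T$ and changes that of $i$ by $\varepsilon/2$. The required property of $(T,\mathbf y)$ is therefore maintained. The vectors $\mathbf g$ of different moves are orthogonal.

**Size of $T$.** Suppose that $t\le t_0:=\lfloor\sigma K/8\rfloor$ moves have been made, each with $\|\mathbf g\|_2^2\ge\sigma$. Then $\|\mathbf y\|_2^2\le t/(4\sigma)$. If $S$ consists of at most $K$ indices with absolute correlation above $1/2$, the RIP gives
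$$|S|/4\le\|\mathbf A_S'\mathbf y\|_2^2\le2\|\mathbf y\|_2^2.$$
Thus $|S|\le2t/\sigma<K$, so the total number of such indices is at most $2t/\sigma$.

Indices added in Step 1 keep their correlations. Hence, after Step 1,
$$|T|\le t+2t/\sigma\le3K/8.$$
The RIP then gives $\sigma\le\|\mathbf g\|_2^2\le2$ for the next move. By induction, these bounds hold for all $t\le t_0$.

**Termination.** Consider
$$H(\mathbf y)=\sum_{j\in J}\sin\langle a_j,\mathbf y\rangle,$$
which starts at zero and never exceeds $2L$. A move changes $\mathbf A_J'\mathbf y$ by $\varepsilon\mathbf v/2$, where $\mathbf v=\mathbf A_J'\mathbf g/\|\mathbf g\|_2^2$. Moreover,
$$\langle\mathbf p,\mathbf v\rangle=\langle a_i,\mathbf z\rangle/\|\mathbf g\|_2^2.$$
By Taylor's theorem, the move increases $H$ by at least $\eta/4-\|\mathbf v\|_2^2/8$. Bessel's inequality for the orthogonal vectors $\mathbf g$ gives
$$\sum_{\text{moves}}\|\mathbf v\|_2^2\le\frac1\sigma\sum_{j\in J}\|a_j\|_2^2\le\frac{4L}\sigma.$$

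After $t\le t_0$ moves, we therefore have $t\eta/4\le2L+L/(2\sigma)$, and so
$$t\le\frac{10L}{\sigma\eta}=\frac{\sigma K}{20}.$$
This is less than $t_0$, because $\sigma K>200$. The procedure thus stops before $t_0$ moves.

**The final vector.** Let $E$ be the set of indices with $|\langle a_i,\mathbf y\rangle|>1$. Lemma 1(b) gives $|E|<L$. Put $X=J\cup E$. Each index outside $X$ is either free or belongs to $T$, where its correlation with $\mathbf z$ is zero. This proves the first bound in (3).

At least $L$ entries of $\mathbf p$ are at least $\cos1>1/2$, so $L/4\le\|\mathbf p\|_2^2\le2L$. Since $|T\cup J|\le K$, the RIP yields
$$\sigma L/4\le\|\mathbf z\|_2^2\le4L.$$
As $|X|\le K$, we get $\|\mathbf A_X'\mathbf z\|_2^2\le8L$. Finally,
$$\sum_{j\in J}|\langle a_j,\mathbf z\rangle|\ge\langle\mathbf A_J\mathbf p,\mathbf z\rangle=\|\mathbf z\|_2^2\ge\sigma L/4.\qquad\square$$

## Appendix C. Proof of Lemma 5

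Let $|T|\le K$ and $j\notin T$, and let $\mathbf A_T\mathbf w$ be the projection of $a_j$ onto $\operatorname{span}(\mathbf A_T)$. Choose $\mathbf y$ in this span with $\mathbf A_T'\mathbf y=\operatorname{sign}(\mathbf w)$. Lemma 1(b) gives the non-strict form of Tropp's condition [4]:
$$\|\mathbf w\|_1=\langle a_j,\mathbf y\rangle\le1.\tag{C1}$$

For each $i$, choose $i^*\ne i$ that maximizes $|\langle a_i,a_{i^*}\rangle|$, and call this maximum $\mu_i$. By Lemma 1(a), $\mu_i<1$. Choose $\varepsilon_i\in\{\pm1\}$ with $\varepsilon_i\langle a_i,a_{i^*}\rangle=\mu_i$, and define
$$\mathbf d_i=a_i-\varepsilon_ia_{i^*},\qquad b_i=\frac{\mathbf d_i}{\|\mathbf d_i\|_2^2}=\frac{\mathbf d_i}{2(1-\mu_i)}.$$

Every subgraph of the graph with edges $\{i,i^*\}$ has no more edges than vertices. The graph is therefore 3-colorable, and it has an independent set $V$ with $|V|\ge N/3$.

Fix $j\in V$. Call $T$ *admissible* if $|T|\le K$, $j^*\in T$ and $j\notin T$.

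**Diagonal entries.** For admissible $T$, (C1) and the unit column norms give
$$\langle\mathbf d_j,\mathbf P_T^\perp a_j\rangle=\langle a_j,\mathbf P_T^\perp a_j\rangle=1-\sum_{l\in T}w_l\langle a_l,a_j\rangle\ge1-\mu_j.$$
Hence
$$\langle b_j,\mathbf P_T^\perp a_j\rangle\ge1/2.\tag{C2}$$

**Off-diagonal entries.** Let $T$ be admissible with $|T|\le K-2$, and let $i\in V\setminus\{j\}$. Put $\mathbf u=\mathbf P_T^\perp a_i$ and $\mathbf v=\varepsilon_i\mathbf P_T^\perp a_{i^*}$. We claim that
$$|\langle\mathbf u,\mathbf v\rangle|\le\min\{\|\mathbf u\|_2^2,\|\mathbf v\|_2^2\}.$$
This is immediate if $i$ or $i^*$ belongs to $T$. Otherwise, $|\langle\mathbf u,\mathbf v\rangle|/\|\mathbf u\|_2^2$ is the magnitude of the coefficient of $a_i$ when $a_{i^*}$ is projected onto $\operatorname{span}(\mathbf A_{T\cup\{i\}})$. It is at most one by (C1), and the roles of the two columns can be exchanged.

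It follows that $\langle\mathbf u,\mathbf u-\mathbf v\rangle$ and $\langle\mathbf v,\mathbf v-\mathbf u\rangle$ are nonnegative. Their sum is $\|\mathbf u-\mathbf v\|_2^2\le\|\mathbf d_i\|_2^2$. Therefore $|\langle b_i,\mathbf u\rangle|\le1$ and $|\langle b_i,\mathbf v\rangle|\le1$.

Let $U=T\cup\{i,i^*\}$, which does not contain $j$. Write $a_j=\mathbf A_U\mathbf w^U+\mathbf P_U^\perp a_j$. Applying $\mathbf P_T^\perp$ and pairing with $b_i$ gives
$$|\langle b_i,\mathbf P_T^\perp a_j\rangle|\le\sum_{l\in U\setminus T}|w^U_l|.\tag{C3}$$

**Averaging.** Let $\pi$ be any distribution on $V\setminus\{j\}$, and draw $i_1,\dots,i_t$ independently from $\pi$. Define
$$U=\{j^*\}\cup\bigcup_{r=1}^t\{i_r,i_r^*\},\qquad T_r=\{j^*\}\cup\bigcup_{l\ne r}\{i_l,i_l^*\}.$$
Then $|U|\le K$ and $|T_r|\le K-2$. The sets $U\setminus T_r$ are pairwise disjoint, even when indices repeat. By (C1) and (C3),
$$\sum_{r=1}^t|\langle b_{i_r},\mathbf P_{T_r}^\perp a_j\rangle|\le1.$$

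The summands have equal expectations, and $i_r$ is independent of $T_r$. Thus some admissible $T$ satisfies
$$\mathbb E_{i\sim\pi}|\langle b_i,\mathbf P_T^\perp a_j\rangle|\le1/t.$$
Since $\pi$ was arbitrary, the minimax theorem for finite games provides a distribution on admissible sets such that
$$\mathbb E_T|\langle b_i,\mathbf P_T^\perp a_j\rangle|\le1/t\qquad\text{for every }i\in V\setminus\{j\}.$$
Together with (C2), this shows that $\mathbf z_j=\mathbb E_T\,\mathbf P_T^\perp a_j$ satisfies (5). $\square$

## Appendix D. Proof of Lemma 6

For $I\subset\Omega$, define
$$\Pi(I)=\max_{\mathbf z\in D}\prod_{j\in I}|\langle a_j,\mathbf z\rangle|,\qquad\Pi(\emptyset)=1.$$
These numbers are positive and finite. For an integer $r\ge20$, call $I$ *$r$-extremal* if
$$\Pi(S)\le e^{-r|I\setminus S|}\,\Pi(I)\qquad\text{for every }S\subset I.$$

**Counting extremal sets.** Let $\mathcal I$ be the family of $r$-extremal sets of size $n$, where $n\ge Ke^{-5r/4}$. Let $\mathbf z_I$ attain $\Pi(I)$, and let $X_I$ consist of the indices whose absolute correlation with $\mathbf z_I$ exceeds one. With $b_j=a_j$,
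$$|f_I(\mathbf z_{I'})|\le\Pi(I\cap X_{I'})\le e^{-r|I\setminus X_{I'}|}\,|f_I(\mathbf z_I)|.$$
Thus Lemma 2 applies with $R=1$, $\eta=e^{-r}$ and $\nu=L-1$.

Take $q=\lceil\ln N/(2r)\rceil$. Then $N\eta^{2q}\le1$ and $e^{rq}\le e^r\sqrt N$. Since $M\le K\ln N$ and $r\ge20$,
$$e\Big(1+\frac M{qn}\Big)\le e\big(1+2re^{5r/4}\big)\le e^{3r/2}.$$
Inequality (2) gives $|\mathcal I|\le(e^{3r/2}N^{3/4}L)^n$.

A uniformly random set $J$ of size $\lfloor K/2\rfloor$ contains a given $n$-element set with probability at most $(K/N)^n$. It therefore contains a member of $\mathcal I$ with probability at most
$$\big(e^{3r/2}KL\,N^{-1/4}\big)^n.\tag{D1}$$

Put $r_1=20+\lceil\ln K\rceil$. For $20\le r\le r_1$, the base in (D1) is $O(K^{5/2}LN^{-1/4})$. If $C_1$ is large, the sum of (D1) over these $r$ and all $n\ge1$ is at most $1/2$. Hence at least half of the sets $J$ have the following property: for $20\le r\le r_1$, every $r$-extremal subset of $J$ has fewer than $Ke^{-5r/4}$ elements.

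**Bounding the correlations.** Fix such a set $J$, and let
$$G(r)=\max_{I\subset J}\big(\ln\Pi(I)-r|I|\big).$$
This function is nonnegative and nonincreasing. Any maximizer $I_r$ is $r$-extremal, so for $20\le r\le r_1$,
$$G(r)-G(r+1)\le|I_r|<Ke^{-5r/4}.$$
At $r=r_1$, the maximizer must be empty, so $G(r)=0$ for $r\ge r_1$. Summing the differences gives $G(r)\le2Ke^{-5r/4}$ for all integers $r\ge20$.

Now let $\mathbf z\in D$ and $I=\{j\in J:|\langle a_j,\mathbf z\rangle|>e^{r+1}\}$. Then $\ln\Pi(I)-r|I|\ge|I|$, so $|I|\le G(r)$. Grouping the correlations by magnitude, we conclude that
$$\sum_{j\in J}|\langle a_j,\mathbf z\rangle|\le e^{21}K+\sum_{r\ge20}e^{r+2}\cdot2Ke^{-5r/4}=BK$$
for an absolute constant $B$. $\square$
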